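# Pilots with Peak-to-Average Power Ratio Near One for Asymptotically Minimax Compressive Estimation of MIMO-OFDM Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the pilot tones saved by compressive channel estimation must be paid for in transmit power. We consider the canonical angle-delay model with $N_0$ tones, $N_T$ transmit antennas and $L\le N_0$ delays, and put $N=N_0N_T$. For fixed $\alpha\in(0,1)$ and large $N$, we construct a one-symbol pilot on at most $S^{1+\alpha}\exp(C_\alpha(\log\log N)^2)$ tones, provided this number is at most $N_0$. Its continuous-time peak-to-average power ratio (PAPR) is at most $1+1/\log N$. The pilot is drawn at random once and then serves all channels. As $N_TL/S\to\infty$, a convex program estimates any $S$-sparse channel with squared error at most $(1+o(1))S\sigma^2\log(N_TL/S)$, with probability tending to one over noise of variance $\sigma^2$. No pilot of the same energy has a smaller worst-case leading constant, even with all tones and no peak constraint. In contrast, for one antenna and a random set of between $\log N_0$ and $o(N_0)$ equal-power tones, with high probability every choice of phases has diverging PAPR.**

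***Index Terms*—Channel estimation, compressed sensing, MIMO-OFDM systems, peak-to-average power ratio**

## I. Introduction

A multiple-input multiple-output orthogonal frequency-division multiplexing (MIMO-OFDM) receiver usually learns its channel from known training vectors sent on pilot tones. Wideband channels often have only a few significant angle-delay coefficients, say $S$. Compressed sensing then reduces the number of pilot tones to $S$ times logarithmic factors [1]. The remaining tones can be assigned to other users.

Tones are not the only resource that a pilot consumes. An amplifier limits instantaneous power, so the energy available for training is inversely proportional to the PAPR of the waveform. For contiguous or equispaced tones, as in classical designs [2], suitable phases make the PAPR tend to one [3], [4]. Stable compressive estimation, however, relies on scattered tones. Random phases on such tones give PAPR $O(\log N_0)$, and Spencer's theorem [5] gives $O(\log(2N_0/N_{tr}))$ for $N_{tr}$ tones and one antenna. Frequency hopping keeps the envelope flat, but $k$ hops within one symbol spread each hop over about $k$ tones, which squares the overhead.

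Shakeri and Bajwa [6], extending [7], select tones by a polynomial and use them on all antennas. They analyze random training and test the constant-modulus Alltop sequence numerically. Their aim is a fixed pilot that a standard could specify and that uses few resources. This leads to the question studied here: can one fixed pilot use nearly $S$ tones and also deliver the full power of the amplifiers?

The main contribution of this paper is an affirmative asymptotic answer. When the stated number of tones fits in the band, $S^{1+\alpha}\exp(C_\alpha(\log\log N)^2)$ tones suffice for PAPR tending to one and for the minimax error, including its leading constant. We also prove that, for one antenna, equal-power random tones cannot achieve this on a vanishing fraction of the band.

Regarding earlier work, random tones have strong recovery guarantees [8]–[10], but these do not control the envelope. Coherence-based guarantees, including [6], [7], need order $S^2$ tones. Explicit restricted isometries now reach $S^{3/2+o(1)}$ rows [11], but they are not pilots and obey no peak constraint. Numerical optimization has been used for PAPR-constrained training [12] and for low-coherence tone allocation [13]. We know of no earlier construction with bounded PAPR, subquadratically many tones and order-optimal error for every sparse channel.

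Several of our tools are borrowed. We use ultraflat polynomials [3], [4], whose construction also suggested our random repair step. Combining a hash function with an inner sensing matrix goes back at least to [14], and extractor-type hashing in a Fourier setting appears in [15]. Lemma 2 adapts Trevisan's extractor [16] with weak designs [17]. Lemma 3 follows the level-set method of [9], [10].

*Notational Convention:* We write $e(t)=e^{j2\pi t}$, and $\|t\|$ for the distance from a real $t$ to the nearest integer. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between uses. The restriction of a vector $\mathbf v$ to a set $T$ is $\mathbf v_T$.

## II. System Model

We use the canonical channel model of [1], [6], with complex training vectors. Resolvable angles of arrival are processed separately, so we fix one. Its coefficients form a vector $\mathbf h\in\mathbb C^p$, $p=N_TL$, indexed by a delay $0\le\ell<L$ and an angle of departure $i\in\mathbb Z_{N_T}$.

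A *pilot* is a family $\tilde{\mathbf x}_n\in\mathbb C^{N_T}$, $0\le n<N_0$, with $\sum_n\|\tilde{\mathbf x}_n\|_2^2=N_T$. The number of nonzero vectors is $N_{tr}$. The normalized observations are

$$\mathbf y=\mathbf X\mathbf h+\mathbf z,\qquad X(n,(\ell,i))=\frac{e(-n\ell/N_0)}{\sqrt{N_T}}\sum_{a\in\mathbb Z_{N_T}}\tilde x_n(a)\,e(ai/N_T).\tag{1}$$

The noise entries are independent $\mathcal{CN}(0,\sigma^2)$, where $\sigma^2=N_T/\epsilon_{tr}$ and $\epsilon_{tr}$ is the training energy. The squared column norms of $\mathbf X$ average to one.

With a rectangular pulse and the symbol duration scaled to one, the mean power per antenna is one. We therefore define

$$\mathrm{PAPR}=\max_a\ \sup_{t\in[0,1]}\Big|\sum_n\tilde x_n(a)e(nt)\Big|^2.$$

Under a per-antenna peak limit, the smallest attainable noise variance is $\sigma^2=\mathrm{PAPR}\cdot\sigma_0^2$. Here $\sigma_0^2$ corresponds to all amplifiers running at the limit throughout the symbol.

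We regard $\mathbf h$ as a function on $G=\mathbb Z_{N_0}\times\mathbb Z_{N_T}$, which has $N$ elements. For $\xi=(n,b)\in\mathbb Z\times\mathbb Z_{N_T}$, put $\xi\cdot(t,a)=nt+ba/N_T$ modulo one. For $x=(\ell,i)\in G$, put $\xi\cdot x=n\ell/N_0+bi/N_T$ modulo one.

## III. Compressive Channel Estimation

Our pilot contains a few weak *probe* tones. Let $\mathbf X_0,\mathbf y_0$ be the corresponding rows of $\mathbf X,\mathbf y$. For $0<\gamma\le1/2$, set

$$\lambda_0=\sigma\sqrt{\log(p/S)},\qquad \lambda=(1+2\gamma)\lambda_0.$$

We use the lasso, with a Dantzig-selector constraint [18] on the probes:

$$\hat{\mathbf h}\in\operatorname*{argmin}_{\mathbf g\in\mathbb C^p}\ \tfrac12\|\mathbf y-\mathbf X\mathbf g\|_2^2+\lambda\|\mathbf g\|_1\quad\text{s.t.}\quad\|\mathbf X_0^H(\mathbf y_0-\mathbf X_0\mathbf g)\|_\infty\le2\sigma\sqrt{\log N}.\tag{2}$$

If the program is infeasible, set $\hat{\mathbf h}=\mathbf 0$.

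We do not establish the restricted isometry property for $\mathbf X$. Instead, the strong tones will capture nearly all the energy of an error vector outside a small set of coordinates. The probes will control the error on that set.

## IV. Selection of Pilot Tones and Design of the Training Sequence

A product of flat polynomials is flat. Its spectrum is a sum of arithmetic progressions, and sounding such a spectrum sorts the channel coefficients into bins. Our pilot switches among several such products during the symbol.

### A. Selection of Pilot Tones

Fix $\alpha\in(0,1)$, and let $N$ be sufficiently large in terms of $\alpha$. Set

$$\delta=1/\log N,\quad\beta=\alpha/100,\quad q=\lceil\delta^{-6/\beta}\rceil,\quad J=\lceil2\log_2q\rceil,\quad J'=\lceil2J/\beta\rceil,\quad D=2^{JJ'}.$$

Thus $q\ge\delta^{-600}$. Let $r$ be the largest nonnegative integer with $q^{(1+\beta)r}\le S/(Dq^{11})$, or $r=0$ if there is none. Put

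$$\mu=\frac{S^{-2\beta}}{Dq^{14}},\qquad P=D\lceil q/\mu^2\rceil,\qquad M=2qP^2S.$$

Since $\log D=O(\beta^{-3}(\log\log N)^2)$, we can choose $C_\alpha$ so that the first inequality below holds. We assume the second:

$$Dq^5M\le S^{1+\alpha}\exp\big(C_\alpha(\log\log N)^2\big)\le N_0.\tag{3}$$

Maximality of $r$ gives $q^{(1+\beta)r}\ge S/(Dq^{13})$. Consequently,

$$r\le1/\delta,\qquad(2q)^r\le q^{(1+\beta)r}\le S,\qquad q^{(1-\beta)r}\ge q\mu S.\tag{4}$$

Split $\{1,\dots,JJ'\}$ into $J$ blocks of size $J'$. Choose sets $I_1,\dots,I_r$, each containing one element of every block, such that

$$\sum_{l<k}2^{|I_l\cap I_k|}\le(1+\beta)r\quad\text{for all }k.\tag{5}$$

They can be chosen successively, because a random $I_k$ gives each summand expectation $(1+1/J')^J\le1+\beta$.

Let $\Theta=\lfloor N_0/q^3\rfloor$. Draw tables $T_k:\{0,1\}^J\to\{1,\dots,\Theta\}\times\mathbb Z_{N_T}$, $1\le k\le r$, with independent uniform entries. Each of the $D$ *seeds* $\omega\in\{0,1\}^{JJ'}$ determines generators $\theta_k(\omega)=T_k(\omega|_{I_k})$.

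Divide the symbol into $P$ slots, indexed by $0\le s<P$. Assign a seed $\omega_s$ to each slot, using every seed equally often. Draw independent uniform carriers $\xi_s\in\{0,\dots,N_0-1\}\times\mathbb Z_{N_T}$. An *atom* is a tuple $(s,m_0,\dots,m_r)$ with $|m_0|<qP$ and $0\le m_k<q$ for $k\ge1$. Its frequency is

$$\xi_s+(m_0,0)+\sum_{k=1}^rm_k\theta_k(\omega_s).\tag{6}$$

Its *tone* is the first coordinate of (6) modulo $N_0$, and its *beam* is the second coordinate. There are at most $M$ atoms.

The first coordinate of (6) is within $N_0/q$ of that of $\xi_s$. Call slot $s$ *interior* if the latter lies in $[N_0/q,\,N_0-1-N_0/q]$. The frequencies of an interior slot lie in the band without reduction modulo $N_0$.

### B. Training Sequence Design

By [3], [4], for all large $q$ there are unit-modulus numbers $u_m$ such that

$$U(t)=q^{-1/2}\sum_{m=0}^{q-1}u_me(mt)\quad\text{satisfies}\quad\|U\|_\infty\le1+q^{-1/20}.$$

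Let $w$ be the periodic indicator of $[0,1/P)$ convolved with the Fejér kernel whose coefficients are $(1-|m|/(qP))_+$. Then $w\ge0$, $\sum_sw(t-s/P)=1$ and $|\hat w(m)|\le1/P$. Also,

$$\kappa:=P\|w\|_2^2\ge1-Cq^{-1/2}.$$

Indeed, all but a fraction $Cq^{-1/2}$ of the indicator's energy lies in $|m|\le P\sqrt q$, where the multiplier is at least $1-q^{-1/2}$. Define

$$f(t,a)=\kappa^{-1/2}\sum_{s\text{ interior}}w(t-s/P)\,e(\xi_s\cdot(t,a))\prod_{k=1}^rU(\theta_k(\omega_s)\cdot(t,a)).\tag{7}$$

The windows sum to one, so $\|f\|_\infty\le1+\delta^2$. Write $f(t,a)=\sum_{n=0}^{N_0-1}f_n(a)e(nt)$.

Give every atom the *weight* $|\hat w(m_0)|^2/(\kappa q^r)$. The weights sum to one. For an interior slot, the weight is the squared modulus of that atom's coefficient in (7). Let $W(n)$ be the total weight on tone $n$. Call a tone *damaged* if it carries several atoms or an atom from a noninterior slot.

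Put $\eta=\delta^6$ and $p_0=qS/N_0\le1/q$. Independently for each tone, draw a uniform sign $\epsilon_n$ and define $g_n$ as follows.

- With probability $p_0$, make $n$ a probe. Draw a uniform beam $b$ and set $g_n(a)=\epsilon_n\sqrt{\eta/(qS)}\,e(ba/N_T)$.
- Otherwise, if $n$ is not damaged, set $g_n=f_n$.
- Otherwise, draw an atom on $n$ with probability proportional to its weight. With $b$ its beam, set $g_n(a)=f_n(a)+\epsilon_n\sqrt{W(n)}\,e(ba/N_T)$.

Finally, set $\tilde x_n(a)=\nu\,d(a)g_n(a)$. Here $\nu>0$ normalizes the energy, and $d(a)=e^{j\pi a(a+\iota)/N_T}$, with $\iota=N_T\bmod2$, is the Zadoff–Chu sequence. Algorithm 1 collects these steps.

**Algorithm 1** Tone selection and training under a peak limit

1. Choose sets satisfying (5), and draw the tables and carriers.
2. Form the atoms (6) and the waveform (7).
3. Draw the probes and repair the damaged tones to obtain the $g_n$.
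4. Output $\tilde x_n(a)=\nu\,d(a)g_n(a)$.

## V. Main Result and Discussion

We first establish the properties of the pilot, and then deduce the estimation guarantee.

**Lemma 1.** *Assume (3), with $N$ sufficiently large in terms of $\alpha$. With probability at least $1-\delta$, Algorithm 1 gives $N_{tr}\le2M$, $\mathrm{PAPR}\le1+\delta$ and squared column norms at most $1+\delta$. Moreover, for every $L\le N_0$ and every $\Delta\in\mathbb C^p$ with $\|\Delta\|_1\le\sqrt S\|\Delta\|_2/\delta$,*

$$\|\mathbf X\Delta\|_2^2\ge(1-C\delta)\|\Delta\|_2^2-\delta^3S\,\|\mathbf X_0^H\mathbf X_0\Delta\|_\infty^2.\tag{8}$$

*Proof:* The proof has five steps. The failure probabilities encountered sum to less than $\delta$.

*Step 1: Tables and carriers.* Call $\tau=(\tau_1,\tau_2)\in G$ *exceptional* if, for some integer $0<m<q$, both $m\tau_2=0$ and $\|m\tau_1/N_0\|<q/\Theta$. The number of exceptional elements, which include zero, is at most $q^3(2qN_0/\Theta+1)\le q^8$.

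For any other $\tau$ and a random table entry $\theta$, summing a geometric series gives $|\mathbb Ee(m\theta\cdot\tau)|\le1/(2q)$ for $0<m<q$. The indicator of $\|t\|\le1/q$ is at most $C/q$ times the Fejér kernel of order $\lfloor q/2\rfloor$. Hence $\mathbb P(\|\theta\cdot\tau\|\le1/q)\le C/q$.

We claim that the following hold, except with probability $O(q^{-1/2})$.

- **(E1)** For every $k$ and nonexceptional $\tau$, at most a fraction $C/q$ of the addresses $u$ satisfy $\|T_k(u)\cdot\tau\|\le1/q$.
- **(E2)** Distinct atoms of one slot have distinct tones.
- **(E3)** For every seed $\omega$ and $\tau\ne0$, the average of $e(\xi_s\cdot\tau)$ over slots with $\omega_s=\omega$ has modulus at most $\mu$.
- **(E4)** Every tone carries at most $1/\delta$ atoms, and the damaged tones have total weight at most $q^{-1/2}$.

Chernoff's and Hoeffding's inequalities give (E1) and (E3), since each individual condition fails with probability at most $4e^{-cq}$.

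For (E2), fix a seed. Its generators are independent, and the first coordinates in one slot span less than $N_0$. There are at most $4qP(2q)^r\le4qPS$ nonzero differences of multiplier vectors. Each produces equal tones with probability at most $1/\Theta$. By (3), the union bound over all seeds is at most $1/q$.

For (E4), condition on the tables. Different slots cover a fixed tone independently, with probabilities summing to at most $M/N_0\le1/q$. Thus $k$ slots cover it with probability at most $q^{-k}$. Also, a fixed atom lies on a damaged tone with probability at most $3/q+M/N_0\le4/q$. A union bound and Markov's inequality give (E4).

Fix tables and carriers satisfying (E1)–(E4).

*Step 2: Binning.* Define

$$c_\omega(x)=\big(\lfloor q\,(\theta_k(\omega)\cdot x)\rfloor\big)_{k=1}^r\in\mathbb Z_q^r.$$

**Lemma 2.** *Suppose $r\ge1$, and let each $B_\omega\subset\mathbb Z_q^r$ have density at most $\delta^{5r}$. Then at most $S/q$ points $x\in G$ satisfy $c_\omega(x)\in B_\omega$ for more than a fraction $\delta$ of the seeds.*

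*Proof:* For a prefix $v$, let $\pi_\omega(v)$ be the fraction of its completions that lie in $B_\omega$. Define

$$\mathcal L_\omega(v)=\{b\in\mathbb Z_q:\ \pi_\omega(v,b)\ge\delta^{-5}\pi_\omega(v)>0\}.$$

By averaging, $|\mathcal L_\omega(v)|\le\delta^5q$. Along a word in $B_\omega$, the value of $\pi_\omega$ rises from at most $\delta^{5r}$ to one. Some symbol of the word therefore lies in the list of its preceding symbols.

Let $x$ be one of the points to be counted. There are an index $k$ and a setting of $\omega$ outside $I_k$ such that the $k$th symbol of $c_\omega(x)$ lies in its list for at least a fraction $\delta/r\ge\delta^2$ of the addresses $u=\omega|_{I_k}$. With this setting fixed, the $l$th symbol, for $l<k$, is a function of $|I_l\cap I_k|$ bits of $u$.

Classify $x$ by $k$, this setting and these functions. By (5), there are at most $rDq^{(1+\beta)r}$ classes. All members of a class share the same list at each address.

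Consider a class of size $n$. Let $n(u,b)$ count its members whose $k$th symbol at address $u$ is $b$. Separating exceptional differences and using (E1) gives

$$\mathbb E_u\sum_bn(u,b)^2\le nq^8+Cn^2/q.$$

Cauchy–Schwarz over the lists now yields

$$\delta^4n^2\le\delta^5q\,(nq^8+Cn^2/q),$$

so $n\le q^9$. The total count is at most $rDq^{(1+\beta)r+9}\le S/q$. ∎

*Step 3: Energy captured by the atoms.* Set

$$\widehat\Delta(\xi)=\sum_x\Delta_xe(-\xi\cdot x),\qquad Q(\Delta)=\sum_{\text{atoms}}\text{weight}\cdot|\widehat\Delta(\text{frequency})|^2.$$

We show that every nonzero $\Delta$ with $\|\Delta\|_1\le\sqrt S\|\Delta\|_2/\delta$ admits a set $H$ with $|H|\le S/q$ and

$$Q(\Delta)\ge(1-5\delta)\|\Delta\|_2^2-\|\Delta_H\|_2^2.\tag{9}$$

Grouping atoms by seed writes $Q$ as the average of positive semidefinite forms

$$Q_\omega(\Delta)=\sum_{x,x'}\overline{\Delta_x}\Delta_{x'}K_\omega(x-x'),\qquad K_\omega(0)=1.$$

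By (6), $K_\omega$ is the product of the average in (E3), a window factor of modulus at most one, and $r$ normalized Dirichlet kernels.

On $\mathbb Z_q$, let $\psi(0)=1$ and $\psi(b)=1/|b|$ otherwise, where $|b|$ is cyclic distance from zero. Let $\Psi$ be the product of $r$ copies of $\psi$, so that $\sum\Psi\le(3\log q)^r$. The normalized Dirichlet kernel has modulus at most $\min\{1,1/(2q\|t\|)\}$. Therefore

$$|K_\omega(x-x')|\le\mu\,\Psi(c_\omega(x)-c_\omega(x'))\qquad(x\ne x').$$

Define

$$F_\omega(v)=\sum_{x'}|\Delta_{x'}|\Psi(v-c_\omega(x')),\qquad A_\omega=\{x:\mu F_\omega(c_\omega(x))\le\delta|\Delta_x|\}.$$

Write $\Delta'=\Delta_{A_\omega}$. The off-diagonal contributions to both $Q_\omega(\Delta',\Delta)$ and $Q_\omega(\Delta')$ have modulus at most $\delta\|\Delta'\|_2^2$. Positive semidefiniteness gives

$$Q_\omega(\Delta)\ge2\operatorname{Re}Q_\omega(\Delta',\Delta)-Q_\omega(\Delta')\ge(1-3\delta)\|\Delta_{A_\omega}\|_2^2.\tag{10}$$

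Let $B_\omega$ be the set where $F_\omega$ exceeds $\delta^{-5r}$ times its mean. Its density is at most $\delta^{5r}$. Let $H$ be the set counted in Lemma 2. If $r=0$, then $B_\omega$ and $H$ are empty. Since $3\delta^{-5}\log q\le q^\beta$, (4) shows that outside $B_\omega$,

$$\mu F_\omega\le\mu q^{-(1-\beta)r}\|\Delta\|_1\le\frac{\|\Delta\|_1}{qS}\le\delta a_0,\qquad a_0:=\frac{\delta\|\Delta\|_2^2}{\|\Delta\|_1}.$$

Thus every $x\notin H$ with $|\Delta_x|\ge a_0$ belongs to $A_\omega$ for at least a fraction $1-\delta$ of the seeds. Entries smaller than $a_0$ have total energy at most $\delta\|\Delta\|_2^2$. Averaging (10) proves (9).

*Step 4: The transmitted waveform.* By (4), each atom has weight at most $2/(P^2q^r)\le2/(q^3S)$. Using (E4), the sum of the moduli of the beam coefficients of $g_n$ is at most $2\sqrt{W(n)/\delta}$ on a nonprobe tone. On every tone, it is at most $(qS)^{-1/2}$.

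Let $g(t,a)=\sum_ng_n(a)e(nt)$. Then $\mathbb Eg=(1-p_0)f$. For each $a$,

$$\sum_n\mathbb E|g_n(a)-f_n(a)|^2\le2p_0+\eta+q^{-1/2}\le2\eta.$$

Apply Bernstein's concentration inequality at $10N_0$ equispaced times on every antenna. A polynomial with frequencies in $[0,N_0)$ has supremum at most twice its maximum on this grid. Except with probability $1/N$,

$$\|g-(1-p_0)f\|_\infty\le C\big(\sqrt{\eta\log N}+q^{-1/2}\log N\big)\le\delta^2.$$

The undamaged tones give $\|f(\cdot,a)\|_2^2\ge1-q^{-1/2}$. Hence

$$1-2\delta^2\le\|g(\cdot,a)\|_2\le\|g\|_\infty\le1+2\delta^2.$$

It follows that $\nu=1+O(\delta^2)$ and $\mathrm{PAPR}\le1+\delta$. Except with probability $e^{-qS/3}$, there are at most $2qS$ probes, so $N_{tr}\le2M$.

*Step 5: The measurement matrix.* The sequence $d$ has period $N_T$ and satisfies $d(a+m)=d(a)d(m)e(am/N_T)$. Hence

$$N_T^{-1/2}\sum_ad(a)e(a(b+i)/N_T)=\zeta\,\overline{d(b)}\,\overline{d(i)}\,e(-bi/N_T),$$

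where $\zeta$ is constant and $|\zeta|=1$ by Parseval's identity. The factors $\overline{d(i)}$ only change column phases, and we absorb them into $\Delta$.

A term $e(ba/N_T)$ of $g_n$ therefore contributes a unit-modulus multiple of $\nu\widehat\Delta(n,b)$ to row $n$ of $\mathbf X\Delta$. By Step 4, the entries of $\mathbf X/\nu$ have modulus at most $(qS)^{-1/2}$. The squared column norms of $\mathbf X$ are at most

$$\nu^2(1+4q^{-1/2}/\delta+2\eta)\le1+\delta.$$

Put $\Phi=\mathbf X_0/(\nu\sqrt\eta)$. The random signs remove the cross terms between $f_n$ and its repair. Together with Parseval's identity for the probes, this gives

$$\mathbb E\|\mathbf X\Delta/\nu\|_2^2\ge(1-p_0)Q(\Delta),\qquad\mathbb E\|\Phi\Delta\|_2^2=\|\Delta\|_2^2.\tag{11}$$

We need these relations to hold approximately for all $\Delta$ at once.

**Lemma 3.** *Let $\mathbf A$ have $N$ columns and at most $N$ independent rows. Suppose its entries have modulus at most $\varrho$, and its rows have at most $N^3$ possible values in total. With probability at least $1-1/N$, every $\mathbf v\in\mathbb C^N$ satisfies*

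$$\big|\|\mathbf A\mathbf v\|_2^2-\mathbb E\|\mathbf A\mathbf v\|_2^2\big|\le C\delta\,\mathbb E\|\mathbf A\mathbf v\|_2^2+C\delta^{-6}\varrho^2\|\mathbf v\|_1^2.$$

*Proof:* Normalize $\varrho=\|\mathbf v\|_1=1$. Let $Z_{\mathbf v}(u)$ count the entries of $\mathbf A\mathbf v$ with modulus at least $u$.

The vector $\mathbf v$ is in the convex hull of the $4N$ vectors $\pm2\mathbf e_i,\pm2j\mathbf e_i$. Let $\mathcal N_m$ consist of averages of $m$ of these vectors. For $0<u\le1$, take $m=\lceil C\log N/(\delta u)^2\rceil$. Random sampling and Hoeffding's inequality give $\mathbf v'\in\mathcal N_m$ with $|\mathbf a(\mathbf v-\mathbf v')|\le\delta u$ for every possible row $\mathbf a$.

Each $Z_{\mathbf v'}(u')$ is a sum of independent indicators. We have $|\mathcal N_m|\le(4N)^m$, and only $N^3+1$ thresholds need be considered for each $\mathbf v'$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$,

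$$|Z_{\mathbf v'}(u')-\mathbb EZ_{\mathbf v'}(u')|\le\delta\,\mathbb EZ_{\mathbf v'}(u')+Cm\log N/\delta$$

for all $m$, $\mathbf v'\in\mathcal N_m$ and $u'$. Taking $u'=(1\mp\delta)u$ yields

$$Z_{\mathbf v}((1-2\delta)u)\ge(1-\delta)\mathbb EZ_{\mathbf v}(u)-C\delta^{-5}u^{-2},$$

$$Z_{\mathbf v}((1+2\delta)u)\le(1+\delta)\mathbb EZ_{\mathbf v}(u)+C\delta^{-5}u^{-2}.$$

Integrate against $2u\,du$ on $[1/N,1]$, and use $\|\mathbf A\mathbf v\|_2^2=\int_0^12uZ_{\mathbf v}(u)\,du$. The interval $[0,1/N]$ contributes at most $1/N$. ∎

Apply Lemma 3 to $\mathbf X/\nu$ and $\Phi$, with all columns in $G$ and $\varrho^2=1/(qS)$. For $\Phi$, treat nonprobe rows as zero. By (9) and (11),

$$\|\mathbf X\Delta\|_2^2\ge(1-C\delta)\|\Delta\|_2^2-2\|\Delta_H\|_2^2.\tag{12}$$

If $\Delta_H\ne0$, let $\mathbf u=\Delta_H/\|\Delta_H\|_2$ and $\mathbf v=\Delta/\|\Delta\|_2$. The vectors $\mathbf u\pm\mathbf v$ have $\ell_2$-norm at most $2$ and $\ell_1$-norm at most $2\sqrt S/\delta$. Lemma 3 and polarization give

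$$|\operatorname{Re}\langle\Phi\mathbf u,\Phi\mathbf v\rangle-\operatorname{Re}\langle\mathbf u,\mathbf v\rangle|\le C\delta.$$

Since $\|\mathbf u\|_1\le\sqrt{S/q}$, we obtain

$$\|\Delta_H\|_2\le\frac{\sqrt{S/q}}{\nu^2\eta}\|\mathbf X_0^H\mathbf X_0\Delta\|_\infty+C\delta\|\Delta\|_2.$$

This uses only columns in the support of $\Delta$, so it holds for every $L\le N_0$. Substitution into (12) proves (8). ∎

Lemma 1 leads to the main theorem. Let $\mathbf h_S$ retain the $S$ largest entries of $\mathbf h$ in modulus.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Suppose $N=N_0N_T\ge C_\alpha$, $S$ is a positive integer, and*

$$N_*:=S^{1+\alpha}\exp\big(C_\alpha(\log\log N)^2\big)\le N_0.$$

*Then there is a pilot with $N_{tr}\le N_*$ and $\mathrm{PAPR}\le1+1/\log N$ for which the following holds. For every $L\le N_0$ with $p=N_TL>S$, every $\sigma>0$, every $\gamma\in(0,1/2]$ and every $\mathbf h\in\mathbb C^p$, the estimator (2) satisfies*

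$$\|\hat{\mathbf h}-\mathbf h\|_2\le\max\left\{(1+9\gamma)\,\sigma\sqrt{S\log(p/S)},\ \frac{\|\mathbf h-\mathbf h_S\|_1}{\gamma\sqrt S}\right\}\tag{13}$$

*with probability at least $1-5(S/p)^{\gamma^2/3}$ over the noise.*

*Proof:* Fix a pilot satisfying Lemma 1. We may assume $\gamma^2\log(p/S)\ge1$, since otherwise the probability bound is vacuous. In particular, $\gamma\ge\sqrt\delta$ and $\lambda_0\ge\sigma$.

Let $T$ index the $S$ largest entries of $\mathbf h$, and put $\mathbf v=\mathbf X^H\mathbf z$. Each $|v_x|^2$ is exponential with mean at most $(1+\delta)\sigma^2$. Consider the three events

$$\mathbf h\text{ is feasible in (2)},\qquad\|\mathbf v_T\|_2\le\gamma\lambda_0\sqrt S,\qquad\big\|(|\mathbf v_{T^c}|-(1+\gamma)\lambda_0)_+\big\|_2\le\gamma\lambda_0\sqrt S.$$

The first fails with probability at most $N^{-2}$, by a union bound.

For the second, Jensen's inequality gives $\mathbb E\exp\big(\|\mathbf v_T\|_2^2/(2S(1+\delta)\sigma^2)\big)\le2$. Its failure probability is therefore at most $2(S/p)^{\gamma^2/3}$.

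For the third,

$$\mathbb E(|v_x|-(1+\gamma)\lambda_0)_+^2\le\mathbb E(|v_x|^2-(1+\gamma)^2\lambda_0^2)_+\le2\sigma^2(S/p)^{1+\gamma}.$$

By Markov's inequality, it fails with probability at most $2(S/p)^\gamma$. Thus all three events hold with the stated probability.

On these events, put $\Delta=\hat{\mathbf h}-\mathbf h$. First-order optimality in the direction of $\mathbf h$ gives

$$\|\mathbf X\Delta\|_2^2\le\operatorname{Re}\langle\mathbf v,\Delta\rangle+\lambda\big(\|\Delta_T\|_1-\|\Delta_{T^c}\|_1+2\|\mathbf h_{T^c}\|_1\big).$$

Consequently,

$$\|\mathbf X\Delta\|_2^2+\gamma\lambda_0\|\Delta_{T^c}\|_1\le(1+4\gamma)\lambda_0\sqrt S\|\Delta\|_2+4\lambda_0\|\mathbf h_{T^c}\|_1.$$

Suppose (13) fails. Then the right side is at most $(1+8\gamma)\lambda_0\sqrt S\|\Delta\|_2$. This implies

$$\|\Delta\|_1\le6\sqrt S\|\Delta\|_2/\gamma\le\sqrt S\|\Delta\|_2/\delta,$$

so (8) applies. Feasibility of $\mathbf h$ and $\hat{\mathbf h}$ gives $\|\mathbf X_0^H\mathbf X_0\Delta\|_\infty\le4\sigma/\sqrt\delta$. Since $\|\Delta\|_2\ge\sigma\sqrt S$, (8) yields $\|\mathbf X\Delta\|_2^2\ge(1-C\delta)\|\Delta\|_2^2$. Therefore

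$$\|\Delta\|_2\le\frac{1+8\gamma}{1-C\delta}\lambda_0\sqrt S\le(1+9\gamma)\lambda_0\sqrt S,$$

a contradiction. ∎

Three consequences deserve mention. (i) If $p/S\to\infty$ and $\gamma\to0$ slowly, the squared error for $S$-sparse channels is at most $(1+o(1))S\sigma_0^2\log(p/S)$ under a peak limit, with probability tending to one. (ii) The second term of (13) covers approximately sparse channels. (iii) The number of antennas enters the tone bound only through $\log\log N$, and neither $N_0$ nor $N_T$ needs to be prime.

## VI. Converse Results

We first show that the constant in Theorem 1 is optimal. The argument is the standard one-spike-per-block bound (compare [19]), adapted to arbitrary pilots.

**Theorem 2.** *Fix $\gamma\in(0,1/6)$. For every pilot and every estimator, some $S$-sparse channel has squared error at least $(1-6\gamma)S\sigma^2\log(p/S)$ with probability $1-o(1)$ as $p/S\to\infty$. The $o(1)$ term is uniform over pilots and estimators.*

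*Proof:* At least $\gamma p/2$ columns have squared norm at most $1+\gamma$. Form $S$ disjoint blocks of $m=\lfloor\gamma p/(2S)\rfloor$ such columns. Independently in each block, place one entry $A=(1-\gamma)\sigma\sqrt{\log m}$ at a uniform position.

Fix one block and condition on the others. If its squared error is less than $(1-\gamma)^2A^2$, then the list of its positions with $|\hat h_i|>\gamma A$ contains the true position. That list also has size at most $1+\gamma^{-2}$.

Let $P_i$ be the law of the observation when the position is $i$, and let $P_0$ be the law when the block is empty. Under $P_i$, the variable $\log(dP_i/dP_0)$ is Gaussian with mean $E_i\le(1-\gamma)\log m$ and variance $2E_i$. It exceeds $(1-\gamma/2)\log m$ with probability $o(1)$.

Changing measure to $P_0$ and averaging over $i$ bounds the probability of such a small block error by

$$o(1)+(1+\gamma^{-2})m^{-\gamma/2}=o(1).$$

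By Markov's inequality, with probability $1-o(1)$ at least $(1-\gamma)S$ blocks have squared error at least $(1-\gamma)^2A^2$. Since $\log m=(1-o(1))\log(p/S)$, the claim follows. ∎

Under a peak limit, this lower bound is proportional to the PAPR. The next result shows that the usual random selection therefore loses an unbounded factor.

**Theorem 3.** *Let $N_T=1$, and choose a uniformly random set of $m$ tones, where $\log N_0\le m\le N_0/C$. With probability at least $1-e^{-m}-2N_0^{-1/3}$, every equal-power pilot on these tones has*

$$\mathrm{PAPR}\ge c\max\left\{\log\log\frac{N_0}{m},\ \frac{\log N_0}{\log m}\right\}.$$

*Proof:* Order the tones randomly and write $f(t)=m^{-1/2}\sum_ia_ie(n_it)$, with $|a_i|=1$.

For the first bound, set $\varepsilon=(\log(N_0/m))^{-1/3}$ and $K^2=c\log(1/\varepsilon)$. Taking $C$ large makes $\varepsilon$ small and $K\ge1$. Averages and $L^2$-norms in this part are over the $N_0$ equispaced times.

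Suppose $\|f\|_\infty\le K$. Split its terms at random into $f_1+f_2$. At each time, the real or imaginary part of $f_1-f_2$ has variance at least $1/2$ and summands bounded by $m^{-1/2}\le\varepsilon^{3/2}$. For small $c$, the Berry–Esseen theorem gives $\mathbb P(|f_1-f_2|\ge5K)\ge\varepsilon$. On this event, $|f_1|\ge2K$.

Let $\phi(z)=z(1-K/|z|)_+$, a 1-Lipschitz map with $\phi(0)=0$. Some split thus has $\|\phi(f_1)\|_2^2\ge\varepsilon$. Since $|f|\le K$, we have pointwise

$$\operatorname{Re}\big(f_2\overline{\phi(f_1)}\big)\le-|\phi(f_1)|^2.$$

Round the phases of $f_1$ to a fixed set of at most $C/\varepsilon$ roots of unity, obtaining $f_1'$ with $\|f_1-f_1'\|_2\le\varepsilon/2$. Let $F$ be the Fourier coefficients of $\phi(f_1')$. Then $\|F\|_2\le1$, and the sum of $m^{-1/2}|F(n_i)|$ over the tones of $f_2$ is at least $\varepsilon/2$.

By Cauchy–Schwarz, at least $\varepsilon^2m/16$ of these tones lie in

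$$\Lambda=\{n:|F(n)|\ge\varepsilon/(4\sqrt m)\},\qquad|\Lambda|\le16m/\varepsilon^2.$$

The set $\Lambda$ depends only on the split, the tones of $f_1$ and their rounded phases. A union bound over splits, rounded phases and the indices that land in $\Lambda$ bounds the probability by

$$4^m(C/\varepsilon)^m\left(\frac{32m}{\varepsilon^2N_0}\right)^{\varepsilon^2m/16}\le e^{-m}.$$

For the second bound, let $k=\lfloor\log N_0/(3\log m)\rfloor\le m/2$. We may assume $k\ge1$. Except with probability $2m^{2k}/N_0\le2N_0^{-1/3}$, distinct multisets of $k$ tones have distinct sums. In that case, for all phases,

$$\int_0^1|f|^{2k}\,dt\ge\binom mk\frac{(k!)^2}{m^k}\ge\frac{k!}{2^k}.$$

Hence $\mathrm{PAPR}\ge k/(2e)$. ∎

## VII. Conclusion

In the canonical angle-delay model, and whenever the tone budget of Theorem 1 fits in the band, a peak-limited pilot on nearly linearly many tones attains the asymptotic minimax error of unrestricted pilots of the same energy. For one antenna, equal-power random tones on a vanishing fraction of the band do not.

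The result is asymptotic, and its constants are far too large for current systems. Algorithm 1 is also randomized: a successful draw serves every channel, but we do not give a deterministic construction or an efficient test of (8). It remains open whether $S$ times a fixed power of $\log N$ tones suffice.
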